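\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sF}{\mathcal F}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\sM}{\mathcal M}
\newcommand{\an}{\mathrm{an}}
\newcommand{\ind}{\mathrm{in}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}

\title{A short proof of identifiability in the admixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the admixture model, the allele frequencies of $N$ individuals at $M$ SNPs
form a matrix $\Pi=FQ$, where $F$ holds the allele frequencies of $K$ ancestral
populations and $Q$ the ancestry proportions. Van Waaij (2022) proved that $\Pi$
determines $K$, $F$ and $Q$, up to relabelling, when one factor is required to
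have anchors and the other to satisfy an independence condition. His proof uses
convex sets for anchors in $Q$ and cones for anchors in $F$. I give one short
proof for both cases. The change of basis between two factorisations inherits
the anchors, and a square matrix has no room for anything else. The proof needs
neither extreme points nor the theorem on nonnegative matrices with a nonnegative
inverse. I also deduce van Waaij's abstract necessary and sufficient conditions.
\end{abstract}

\section{Introduction}

Suppose that $N$ diploid individuals, descended from $K$ ancestral populations,
are genotyped at $M$ SNPs. Write $F_{sk}$ for the frequency in population $k$ of
the reference allele at SNP $s$, and $Q_{ki}$ for the share of population $k$ in
the ancestry of individual $i$. In the admixture model the observed allele
counts are independent, with
\[
  G_{si}\sim\operatorname{binomial}(2,\Pi_{si}),\qquad \Pi=FQ.
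\]
The law of $G$ and the matrix $\Pi$ determine each other. So the question of
identifiability is whether $K$, $F$ and $Q$ can be recovered from the product
$FQ$.

This requires assumptions. A common one is that every population has an
\emph{anchor}: an individual who descends from that population alone, or an
allele that occurs in that population alone. The condition goes back to Donoho
and Stodden \cite{DS}, and its name to Arora, Ge and Moitra \cite{AGM}. Cabreros
and Storey \cite{CS} brought it to the admixture model. Van Waaij \cite{vW}
pointed out a gap in their argument, namely that two factorisations might have
their anchors in different places. He then proved identifiability for either kind
of anchor, with $K$ unknown \cite[Theorems 2 and 4]{vW}. Closely related results
are known for networks \cite{MSC17,MSC21}, grade of membership models \cite{CG}
and topic models \cite{AGM,SP}.

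I will prove these two theorems together, under exactly their original
hypotheses (Theorem~\ref{thm:main}). The results are not new; the contribution is
the proof. All of it is in Section~\ref{sec:sufficient}, and it assumes only
elementary facts about bases of a vector space. Section~\ref{sec:earlier} compares
it with earlier arguments. In Section~\ref{sec:necessary} I will show that the
necessary and sufficient conditions of \cite[Theorems 7 and 8]{vW} follow from
Theorem~\ref{thm:main}.

\paragraph{Notation}
I keep the notation of \cite{vW}. The standard basis vectors are $e_k$, the
all-ones vector is $e$, and $I$ is an identity matrix. A matrix $A$ has transpose
$A'$, rows $A_{k\star}$ and columns $A_{\star k}$, and $A\ge0$ is meant entrywise.
In addition,
\[
  \bar A=\begin{pmatrix}A\\ e'\end{pmatrix}
\]
denotes $A$ with a row of ones appended.

\section{Identifiability}

The parameter spaces for $K\ge1$ populations are
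\[
  \sF_K=[0,1]^{M\times K},\qquad
  \sQ_K=\{Q\in[0,1]^{K\times N}: e'Q=e'\}.
\]
Write $(F^1,Q^1)\sim(F^2,Q^2)$ if the two pairs have the same number of
populations and differ by a relabelling, that is, if $F^1=F^2A$ and $Q^2=AQ^1$
for a permutation matrix $A$.

\begin{definition}
A \emph{model} is a subset $\sM$ of $\bigcup_{K\ge1}\sF_K\times\sQ_K$. It is
\emph{identifiable} if any two of its pairs with $F^1Q^1=F^2Q^2$ satisfy
$(F^1,Q^1)\sim(F^2,Q^2)$.
\end{definition}

An \emph{anchor} for column $k$ of a real matrix $X$ is a row of $X$ of the form
$\delta e_k'$ with $\delta>0$. Call $X$ \emph{anchored} if $X\ge0$ and every column
has an anchor. The anchor and independence conditions of \cite{vW} are
\begin{align*}
  \sF_K^{\an}&=\{F\in\sF_K: F\text{ is anchored}\},\\
  \sQ_K^{\an}&=\{Q\in\sQ_K: Q'\text{ is anchored}\},\\
  \sF_K^{\ind}&=\{F\in\sF_K: \text{the vectors }F_{\star k}-F_{\star K},\ k<K,
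     \text{ are linearly independent}\},\\
  \sQ_K^{\ind}&=\{Q\in\sQ_K: Q\text{ has linearly independent rows}\}.
\end{align*}
In $\sQ_K^{\an}$ the column sums force $\delta=1$. If $e'v=0$, then
$Fv=\sum_{k<K}v_k(F_{\star k}-F_{\star K})$. So the condition defining
$\sF_K^{\ind}$ says precisely that $\bar F$ has linearly independent columns.

\subsection{The earlier arguments}\label{sec:earlier}

The shortest proofs that I know of follow one of two routes.

The geometric route shows that two factorisations generate the same convex hull,
or the same cone. It then proves, for each factorisation, that the generators are
exactly the extreme points or rays, and matches the two lists. Van Waaij does this
once for convex hulls and once for cones, with an appendix for each. The same
geometry underlies \cite{AGKM}. Mao, Sarkar and Chakrabarti
\cite[Theorem 2.1]{MSC21} and Chen and Gu \cite[Theorem 2]{CG} apply it after a
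spectral decomposition. They treat anchor individuals with $K$ given, and
distinguish the cases of rank $K$ and rank $K-1$.

The algebraic route, taken in \cite[Appendix A]{MSC17}, relates the two
factorisations by a matrix $A$ and has four steps:
\begin{enumerate}[(i)]
  \item read off from the anchors that $A\ge0$;
  \item exchange the two factorisations to obtain a second matrix $B\ge0$;
  \item show that $B=A^{-1}$;
  \item apply the theorem that a nonnegative matrix with a nonnegative inverse is
        a scaled permutation matrix \cite{Minc}.
\end{enumerate}

The proof below keeps step (i). It replaces steps (ii)--(iv), including the proof
of the quoted theorem, by the observation that $A$ is itself anchored
(Lemma~\ref{lem:inherit}). This takes two sentences. The anchors of the two
factorisations never have to be matched, and the same argument covers both kinds
of anchor, both ranks and unknown $K$.

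The ingredients are familiar. Appending a row of ones is the usual passage to
homogeneous coordinates, and the change of basis is standard, see for example
\cite{FHS}. The lemma rests on the fact that nonnegative terms cannot cancel,
which also drives the classical results on nonnegative inverses and one-sided
inverses \cite{BP,Minc}. For invertible $A$, the statement of the lemma amounts
to the known uniqueness of an anchored basis up to order and scale, stated
recently in \cite[Theorem 1]{SP}. None of these results is used below.

\subsection{Sufficient conditions for identifiability}\label{sec:sufficient}

\begin{lemma}\label{lem:inherit}
Let $X$ and $A$ be real matrices. If $X$ and $XA$ are anchored, then so is $A$.
\end{lemma}

\begin{proof}
The anchors of $X$ show that every row of $A$ is a positive multiple of a row of
$XA$, so $A\ge0$. For each $k$, an anchor
$\delta e_k'=\sum_\ell X_{s\ell}A_{\ell\star}$ of $XA$ is therefore a sum of
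nonnegative vectors, all of which must vanish outside entry $k$. Some term is
nonzero, and its row $A_{\ell\star}$ is an anchor for column $k$ of $A$.
\end{proof}

\begin{theorem}[{\cite[Theorems 2 and 4]{vW}}]\label{thm:main}
For all $M$ and $N$, each of the models
\[
  \sM'=\bigcup_{K\ge1}\sF_K^{\ind}\times\sQ_K^{\an}
  \qquad\text{and}\qquad
  \sM''=\bigcup_{K\ge1}\sF_K^{\an}\times\sQ_K^{\ind}
\]
is identifiable.
\end{theorem}

\begin{proof}
Let $\Pi=F^1Q^1=F^2Q^2$, with both pairs in $\sM'$ or both in $\sM''$. An anchored
matrix has independent columns, as its anchors show. So in either model
$\bar F^j$ has independent columns and $Q^j$ has independent rows, for $j=1,2$.
Since $\bar F^jQ^j=\bar\Pi$, the rows of each $Q^j$ form a basis of the row space
of $\bar\Pi$. Hence the two pairs have the same $K$, and $Q^2=AQ^1$ for a
$K\times K$ matrix $A$. Cancelling $Q^1$ in $\bar F^1Q^1=\bar F^2AQ^1$ gives
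\[
  F^1=F^2A,\qquad e'=e'A.
\]

By Lemma~\ref{lem:inherit}, $A$ or $A'$ is anchored: use $F^2A=F^1$ in $\sM''$,
and $(Q^1)'A'=(Q^2)'$ in $\sM'$. The $K$ anchors of a $K\times K$ matrix take up
all of its rows, so $A$ has exactly one nonzero entry in each row and each column.
These entries equal one, because $e'A=e'$. Thus $A$ is a permutation matrix.
\end{proof}

In \cite{vW} the two unions stop at $K=\min(M+1,N)$ and $K=\min(M,N)$
respectively. These are the same models, since all later terms are empty.

\section{Necessary conditions}\label{sec:necessary}

Van Waaij also characterises identifiability for models that contain enough
anchored pairs. His conditions are phrased in terms of the sets
\[
  \co(F)=\{Fp: p\ge0,\ e'p=1\},\qquad \cone(Q)=\{c'Q: c\ge0\}.
\]
Only the definitions of these sets will be needed. For sufficiency I add
fictitious anchors to the sample and apply Theorem~\ref{thm:main}. For necessity
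I use the perturbations of \cite{vW}, with minor changes.

\begin{theorem}[{\cite[Theorem 7]{vW}}]
Let $\sM$ be a model. Assume that whenever $(F,Q)\in\sM$ has $K$ populations,
$K<N$ and $\{F\}\times\sQ_K^{\an}\subseteq\sM$. Then $\sM$ is identifiable exactly
when both of the following hold:
\begin{enumerate}[(a)]
  \item any two pairs in $\sM$ with the same product have $\co(F^1)=\co(F^2)$;
  \item $\bar F$ has linearly independent columns for every $(F,Q)\in\sM$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a) and (b), and take two pairs in $\sM$ with product $\Pi$. By (a),
$F^2=F^1B$ and $F^1=F^2C$, where the columns of $B$ and $C$ are probability
vectors. Then
\[
  F^1\,(I,\;B,\;Q^1)=(F^1,\;F^2,\;\Pi)=F^2\,(C,\;I,\;Q^2).
\]
By (b), both factorisations belong to $\sM'$ for a larger number of individuals.
Theorem~\ref{thm:main} makes them equivalent, and restricting to the last $N$
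individuals gives $(F^1,Q^1)\sim(F^2,Q^2)$.

Conversely, let $\sM$ be identifiable. Relabelling does not change $\co(F)$, so
(a) holds. Suppose that $(F,Q)\in\sM$ has $K$ populations and that $\bar Fv=0$
with $v\ne0$. Scale $v$ so that all $|v_k|\le1/K$. Let $Q^\pm$ consist of $I$
followed by $N-K\ge1$ copies of the column $e/K\pm v$. The pairs $(F,Q^\pm)$ are
distinct, lie in $\sM$ and have the same product. They are not equivalent, since
only the trivial relabelling preserves the block $I$. This contradiction
proves (b).
\end{proof}

The second characterisation follows by adding SNPs instead of individuals.

\begin{theorem}[{\cite[Theorem 8]{vW}}]
Let $\sM$ be a model. Assume that whenever $(F,Q)\in\sM$ has $K$ populations,
$K<M$ and $\sF_K^{\an}\times\{Q\}\subseteq\sM$. Then $\sM$ is identifiable exactly
when both of the following hold:
\begin{enumerate}[(a)]
  \item any two pairs in $\sM$ with the same product have
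        $\cone(Q^1)=\cone(Q^2)$;
  \item $Q$ has linearly independent rows for every $(F,Q)\in\sM$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a) and (b), and take two pairs in $\sM$ with product $\Pi$. By (a),
$Q^2=BQ^1$ and $Q^1=CQ^2$ with $B,C\ge0$. Then
\[
  \varepsilon\begin{pmatrix}I\\ B\\ F^1\end{pmatrix}Q^1
  =\varepsilon\begin{pmatrix}Q^1\\ Q^2\\ \Pi\end{pmatrix}
  =\varepsilon\begin{pmatrix}C\\ I\\ F^2\end{pmatrix}Q^2,
\]
where $\varepsilon>0$ is chosen so that the two scaled left factors have entries
in $[0,1]$. By (b), both factorisations belong to $\sM''$ for a larger number of
SNPs. Theorem~\ref{thm:main} makes them equivalent. Restricting to the last $M$
SNPs and dividing by $\varepsilon$ gives $(F^1,Q^1)\sim(F^2,Q^2)$.

Conversely, let $\sM$ be identifiable. Relabelling does not change $\cone(Q)$, so
(a) holds. Suppose that $(F,Q)\in\sM$ has $K$ populations and that $v'Q=0$ with
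$v\ne0$. Scale $v$ so that all $|v_k|\le1/2$. Let $F^\pm$ consist of $I$ on top of
$M-K\ge1$ copies of the row $e'/2\pm v'$. The pairs $(F^\pm,Q)$ are distinct, lie
in $\sM$ and have the same product. As before, the block $I$ prevents them from
being equivalent. This contradiction proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGKM}
S.~Arora, R.~Ge, R.~Kannan and A.~Moitra.
Computing a nonnegative matrix factorization -- provably.
\emph{Proceedings of STOC}, 2012. arXiv:1111.0952.

\bibitem{AGM}
S.~Arora, R.~Ge and A.~Moitra.
Learning topic models -- going beyond SVD.
\emph{Proceedings of FOCS}, 2012.

\bibitem{BP}
A.~Berman and R.~J. Plemmons.
\emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{CS}
I.~Cabreros and J.~D. Storey.
A likelihood-free estimator of population structure bridging admixture models and
principal components analysis.
\emph{Genetics} 212 (2019), 1009--1029.

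\bibitem{CG}
L.~Chen and Y.~Gu.
A spectral method for identifiable grade of membership analysis with binary
responses. \emph{Psychometrika} 89 (2024). arXiv:2305.03149.

\bibitem{DS}
D.~Donoho and V.~Stodden.
When does non-negative matrix factorization give a correct decomposition into
parts? \emph{Advances in Neural Information Processing Systems} 16 (2004),
1141--1148.

\bibitem{FHS}
X.~Fu, K.~Huang and N.~D. Sidiropoulos.
On identifiability of nonnegative matrix factorization.
\emph{IEEE Signal Processing Letters} 25 (2018). arXiv:1709.00614.

\bibitem{MSC17}
X.~Mao, P.~Sarkar and D.~Chakrabarti.
On mixed memberships and symmetric nonnegative matrix factorizations.
\emph{Proceedings of ICML}, 2017. arXiv:1607.00084.

\bibitem{MSC21}
X.~Mao, P.~Sarkar and D.~Chakrabarti.
Estimating mixed memberships with sharp eigenvector deviations.
\emph{Journal of the American Statistical Association} 116 (2021).
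arXiv:1709.00407.

\bibitem{Minc}
H.~Minc. \emph{Nonnegative Matrices}. Wiley, 1988.

\bibitem{SP}
J.~Srisoparp and D.~Ponnoprat.
Discovering topics from linear autoencoders. arXiv:2610.34739, 2026.

\bibitem{vW}
J.~van Waaij.
Necessary and sufficient conditions for identifiability in the admixture model.
arXiv:2202.05540, 2022.

\end{thebibliography}

\end{document}
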